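# Consistency of the estimated false discovery proportion for factor-adjusted chi-squared tests: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Du and Zhang ([5]) studied Storey's estimator, computed from factor-adjusted chi-squared $p$-values, in a linear factor model with weakly correlated normal errors. Their main theorem says that it tracks a constant multiple of the oracle false discovery proportion (FDP). We give a short, self-contained proof. One Gaussian rotation, applied to a smoothed rejection count, controls the dependence among the tests and the estimation of the factors together. As in their setting, the degrees of freedom are fixed, the true nulls have a positive limiting proportion, and the average power at the tuning level converges. The number of tests $m$ tends to infinity, and the sample size may depend on $m$ in any way. The conclusion holds in probability, or almost surely, when the largest standardized estimation error tends to zero in the same sense. Examples show that the printed statement, read literally, fails without these qualifications.

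**MSC 2010 subject classifications:** Primary 62H15; secondary 60E15, 62H25.

**Keywords and phrases:** Chi-squared distribution, factor-adjusted procedure, false discovery proportion, Gaussian concentration, weak dependence.

## Contents

1. Introduction
2. Rejection counts for correlated chi-squared test statistics
3. Factor-adjusted tests of $k$ linear constraints
4. Concluding remarks

Appendix A: Notation index
Appendix B: Proofs of Proposition 1, Proposition 2, and Theorem 1
Appendix C: Growing degrees of freedom

## 1. Introduction

Genomic and imaging studies often fit one regression to thousands of responses and apply a chi-squared test to each. Hidden variables, such as batch effects, make these tests dependent. A common remedy is to estimate the hidden factors, remove them ([7]; [11]), and apply a false discovery rate method ([2]; [15]) to the adjusted $p$-values. Its justification rests on a law of large numbers for the rejection counts.

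For normal statistics, [6] obtained such a law by bounding the covariances of the rejection indicators and invoking the strong law of [12]; see also [4], and [13] for $t$ statistics. Hermite expansions lead to the related results of [1] and [9]. Du and Zhang ([5]) treated chi-squared statistics in three steps. They expand a bivariate noncentral chi-squared probability to second order, extend the strong law of [12] to triangular arrays under a condition linking neighboring rows, and then compare estimated with oracle statistics. Gebelein's inequality ([8]) could replace the expansion. The other two steps would remain, since the resulting variance bound is not summable in $m$ and applies only to the oracle statistics.

In this article, we replace all three steps by one. We squeeze each rejection indicator between two Lipschitz ramps, leaving enough room that the estimated and the oracle decisions both fit. The average of the ramps is a Lipschitz function of normal errors. Along a Gaussian rotation, its derivative is conditionally normal, with variance bounded by a multiple of the average absolute correlation. This is exactly the quantity that the weak dependence assumption controls. The resulting tail bound is summable, so the Borel–Cantelli lemma finishes the argument. We compute no covariance of indicators and use no property of the noncentral chi-squared distribution function.

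The tools are classical. The rotation is the Maurey–Pisier proof of Gaussian concentration ([14]), which we reproduce in full; see [10] for the inequality with a general covariance matrix. The closest work in method is [3], which derives concentration of empirical distribution functions from Poincaré and logarithmic Sobolev inequalities. Squeezing between shifted smooth functions is used for correlated normal variables in [9]. Our contribution is to reduce the theorem of [5] to these two devices.

Theorem 1 of [5] cannot be proved exactly as printed. It draws an almost sure conclusion, as an unrestricted double limit, from hypotheses that hold only in probability. Its proof also uses a lower bound on the error variances that the statement omits. Under that lower bound, we prove convergence in probability from the original hypotheses, and almost sure convergence as $m\to\infty$ when the hypotheses hold almost surely. Section 3.4 gives a counterexample for each qualification.

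Section 2 treats the chi-squared testing framework, and Section 3 the linear factor model and the main theorem. Section 4 concludes. The notation is listed in Appendix A, and the proofs are in Appendices B and C.

## 2. Rejection counts for correlated chi-squared test statistics

### 2.1. Weakly dependent normal vectors

There are $m$ hypotheses. The true nulls form a set $\mathcal I_0$ of size $m_0$, and the others form a set $\mathcal I_1$ of size $m_1$. Throughout,
$$m_0/m\to\pi_0>0 .$$
All data and parameters may change with $m$, and no relation is assumed between different values of $m$. The number of degrees of freedom $k$ is fixed, except in Remark 2 and Appendix C.

The noise will consist of centered, jointly normal vectors $\mathbf g_1,\dots,\mathbf g_m\in\mathbb R^k$ with
$$\operatorname{cov}(\mathbf g_i,\mathbf g_j)=\rho_{ij}\mathbf I_k,\qquad \rho_{ii}=1. \tag{1}$$
The weak dependence assumption is
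$$\bar\rho_m:=m^{-2}\sum_{i,j=1}^m|\rho_{ij}|=O(m^{-\delta})\quad\text{for some }\delta>0. \tag{2}$$
The diagonal contributes only $1/m$, so (2) is equivalent to the correlation condition in (3) and (13) of [5]. We use it only through
$$\sum_m\exp(-b/\bar\rho_m)<\infty\quad\text{for every }b>0. \tag{3}$$

Let $\chi_k(\cdot\,;\kappa)$ be the chi-squared distribution function with $k$ degrees of freedom and noncentrality $\kappa$. A vector $\mathbf W_i\in\mathbb R^k$ has $p$-value $P_i=1-\chi_k(\|\mathbf W_i\|^2;0)$. For $s\in(0,1]$,
$$P_i\le s\iff\|\mathbf W_i\|\ge u_s,\qquad u_s:=\{\chi_k^{-1}(1-s;0)\}^{1/2}.$$
As usual, $V(s)=\#\{i\in\mathcal I_0:P_i\le s\}$, $R(s)=\#\{i:P_i\le s\}$, and $\mathrm{FDP}(s)=V(s)/\{R(s)\vee1\}$.

### 2.2. Approximating the FDP given the factors

The framework of [5, Section 2] is
$$\mathbf W_i=\tilde{\boldsymbol\mu}_i+\tilde{\mathbf Z}\tilde{\boldsymbol\gamma}_i+\tau_i\mathbf g_i, \tag{4}$$
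where $\tilde{\boldsymbol\mu}_i=\mathbf 0$ for $i\in\mathcal I_0$, and the factor matrix $\tilde{\mathbf Z}$ is independent of the vectors in (1). Put
$$q_i=\mathrm P(P_i\le t\mid\tilde{\mathbf Z})=1-\chi_k\Big(\frac{u_t^2}{\tau_i^2};\frac{\|\tilde{\boldsymbol\mu}_i+\tilde{\mathbf Z}\tilde{\boldsymbol\gamma}_i\|^2}{\tau_i^2}\Big),\qquad \bar V=\sum_{i\in\mathcal I_0}q_i,\qquad \bar R=\sum_{i=1}^mq_i .$$

**Proposition 1.** *Assume (1), (2), (4), $\pi_0>0$, and $\tau_i\ge\tau_0$ for a constant $\tau_0>0$. For fixed $k$ and $t\in(0,1]$, almost surely,*
$$\frac{V(t)-\bar V}{m_0}\to0,\qquad \frac{R(t)-\bar R}{m}\to0,\qquad \mathrm{FDP}(t)-\frac{\bar V}{\bar R}\to0 .$$

This is Proposition 1 of [5] without its conditions (i) and (iii), which bound the means and the factor terms. It is a by-product of our argument and is not needed for Theorem 1.

## 3. Factor-adjusted tests of $k$ linear constraints

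### 3.1. Model and assumptions

For $i=1,\dots,m$, we observe
$$\mathbf Y_i=\mathbf X\boldsymbol\beta_i+\mathbf Z\boldsymbol\gamma_i+\boldsymbol\eta_i\in\mathbb R^n, \tag{5}$$
where $n=n_m$ is arbitrary, $\mathbf X$ is an $n\times p$ design of rank $p$, and $\mathbf Z$ contains the latent factors. The errors are centered and jointly normal, with
$$\operatorname{cov}(\boldsymbol\eta_i,\boldsymbol\eta_j)=\sigma_i\sigma_j\rho_{ij}\mathbf I_n,\qquad\sigma_i>0,\quad\rho_{ii}=1 .$$
We treat $\mathbf X$ as fixed. A random design independent of the errors is handled by conditioning, because our probability bounds do not involve $\mathbf X$.

The $i$th null hypothesis is $\mathbf A\boldsymbol\beta_i=\mathbf 0$, where $\mathbf A$ is $k\times p$ of rank $k$. The connection matrix of [5],
$$\mathcal P=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf A^\top\{\mathbf A(\mathbf X^\top\mathbf X)^{-1}\mathbf A^\top\}^{-1/2},$$
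satisfies $\mathcal P^\top\mathcal P=\mathbf I_k$. Moreover, $\mathcal P^\top\mathbf X\boldsymbol\beta_i=\mathbf 0$ under the $i$th null.

### 3.2. The procedure

Let $\widehat{\mathbf Z}\widehat{\boldsymbol\gamma}_i$ and $\widehat\sigma_i>0$ be any estimators; they may depend on all the data. The oracle and estimated statistics in (17) and (18) of [5] are the squared norms of
$$\mathbf W_i=\mathcal P^\top(\mathbf Y_i-\mathbf Z\boldsymbol\gamma_i)/\sigma_i,\qquad \widehat{\mathbf W}_i=\mathcal P^\top(\mathbf Y_i-\widehat{\mathbf Z}\widehat{\boldsymbol\gamma}_i)/\widehat\sigma_i .$$
In this section, $P_i$, $V$, $R$ and $\mathrm{FDP}$ refer to the oracle vectors $\mathbf W_i$, and $\widehat P_i$, $\widehat V$, $\widehat R$ refer to the $\widehat{\mathbf W}_i$. We omit the superscript "ad" used in [5]. For $\lambda\in[0,1)$, the estimator of [15] is
$$\widehat{\mathrm{FDP}}_\lambda(t)=\frac{m\widehat\pi_0(\lambda)t}{\widehat R(t)\vee1},\qquad \widehat\pi_0(\lambda)=\frac{1-\widehat R(\lambda)/m}{1-\lambda}.$$

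The estimators enter the analysis only through
$$\Delta_m=\max_{i\le m}\Big\{\|\mathbf e_i\|+\Big|\frac{\widehat\sigma_i}{\sigma_i}-1\Big|\Big\},\qquad \mathbf e_i=\mathcal P^\top(\widehat{\mathbf Z}\widehat{\boldsymbol\gamma}_i-\mathbf Z\boldsymbol\gamma_i)/\sigma_i .$$
The hypothesis in [5] is that, in probability,
$$\max_i|\widehat\sigma_i^2-\sigma_i^2|\to0\quad\text{and}\quad\max_i\|\mathcal P^\top(\widehat{\mathbf Z}\widehat{\boldsymbol\gamma}_i-\mathbf Z\boldsymbol\gamma_i)\|\to0. \tag{6}$$
There, $\mathbf Z\boldsymbol\gamma_i$ is premultiplied by $\mathbf I_n-\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top+\mathcal P\mathcal P^\top$. This changes nothing, since $\mathcal P^\top$ times that matrix is $\mathcal P^\top$.

Suppose the $\sigma_i$ are bounded away from zero, as in condition C2 of [5]. Since $|x-1|\le|x^2-1|$ for $x\ge0$, condition (6) then gives $\Delta_m\to0$ in the same mode of convergence.

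### 3.3. The consistency theorem

Write $G_m(s)=m^{-1}\sum_i\mathrm P(P_i\le s)$. A single finite-sample bound covers the oracle and the estimated counts.

**Proposition 2.** *In model (5), fix $k$ and $s\in(0,1]$. There is a constant $K=K(k,s)$ with the following property for all $m$, $n$ and $h\in(0,1]$. Outside an event of probability at most $4\exp\{-h^4/(5\bar\rho_m)\}$,*
$$|V(s)-m_0s|\le Khm,\qquad |R(s)-mG_m(s)|\le Khm,$$
*and the same inequalities hold for $\widehat V(s)$ and $\widehat R(s)$ whenever $(1+u_s)\Delta_m\le h$.*

Following [5], let
$$F_1(\lambda)=\lim_m\frac1{m_1}\sum_{i\in\mathcal I_1}\mathrm P(P_i\le\lambda),\qquad c=1+\frac{(1-\pi_0)\{1-F_1(\lambda)\}}{\pi_0(1-\lambda)} .$$
If $\pi_0=1$, then $c=1$ and the limit $F_1(\lambda)$ is not needed.

**Theorem 1.** *In model (5), fix $k$, $t\in[0,1]$ and $\lambda\in[0,1)$. Suppose that (2) holds, $\pi_0>0$, and $F_1(\lambda)$ exists. Then, as $m\to\infty$,*
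$$\widehat{\mathrm{FDP}}_\lambda(t)-c\,\mathrm{FDP}(t)\to0 \tag{7}$$

*(a) in probability, if $\Delta_m\to0$ in probability;*

*(b) almost surely, if $\Delta_m\to0$ almost surely.*

*In particular, if the $\sigma_i$ are bounded away from zero, then (7) holds in whichever of these two senses (6) holds.*

The proofs are in Appendix B.

**Remark 1.** The bound in Proposition 2 does not involve $n$. Hence (a) also holds as an unrestricted double limit $m,n\to\infty$, when the hypotheses hold in that sense. Likewise, (b) holds as a double limit over $n\le m^a$ for any fixed $a>0$, since the bound remains summable over these pairs.

**Remark 2.** Theorem 1 remains true for an arbitrary sequence $k=k_m$ if $\Delta_m$ is replaced by $\sqrt k\,\Delta_m$ in (a) and (b). Assumption (2) need not be strengthened. See Appendix C.

### 3.4. Why the printed statement needs qualification

Take $k=p=1$, $\mathbf A=1$, $\mathbf X=(1,\dots,1)^\top$, $\boldsymbol\beta_i=\boldsymbol\gamma_i=0$, and $Y_{ij}=\sigma\xi_{ij}$, where $(\xi_{ij})$ is one infinite array of independent standard normal variables. Let $\widehat\sigma_i=\sigma$ and $0<t<1$. Then $c=1$ and $\mathrm{FDP}(t)\le1$, while
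$$\widehat{\mathrm{FDP}}_\lambda(t)=\frac{mt}{1-\lambda}\quad\text{whenever every }\widehat P_i\text{ exceeds }t\vee\lambda. \tag{8}$$
Consider two estimators. The *exact* one has $\widehat{\boldsymbol\gamma}_i=0$. The *overfitted* one has $\widehat{\mathbf Z}=\mathbf X$ and $\widehat{\boldsymbol\gamma}_i=n^{-1}\sum_jY_{ij}$, and it makes every $\widehat P_i$ equal to one.

*Hypotheses in probability do not give an almost sure conclusion.* Let $\sigma=1$ and $n=m$, and let $\Phi$ be the standard normal distribution function. Use the overfitted estimator on $E_m=\{\Phi(\xi_{mm})>1-1/m\}$, and the exact one otherwise. Then (6) holds in probability. The events $E_m$ are independent with probabilities $1/m$, so almost surely (8) occurs infinitely often.

*Condition (6) is insufficient without a lower bound on the variances.* Let $\sigma=1/m$, and always use the overfitted estimator. Each error $\mathcal P^\top\widehat{\mathbf Z}\widehat{\boldsymbol\gamma}_i$ is $N(0,m^{-2})$, so (6) holds by Chebyshev's inequality and a union bound. Yet (8) occurs for every $m$.

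*The almost sure limit cannot be an unrestricted double limit.* Let $\sigma=1$, and use the exact estimator. For fixed $m$, the event in (8) has the same positive probability for all $n$. By Fatou's lemma and the Hewitt–Savage zero–one law, it almost surely occurs for infinitely many $n$. This holds simultaneously for all $m$.

## 4. Concluding remarks

The consistency theorem of [5] follows from two facts. An average of Lipschitz functions of weakly dependent normal vectors is concentrated, and a normal vector rarely falls in a thin shell. The second fact permits both the smoothing of the indicators and the use of estimated factors.

Like Theorem 1 of [5], our theorem takes the accuracy of the estimators as a hypothesis. We have not revisited the analysis of the Restricted-PCA algorithm in that paper. The rotation uses normality in an essential way, so the conjecture in [5, Section 3.4] on non-normal errors is not settled here.

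## Appendix A: Notation index

| Symbol | Description | Section |
|---|---|---|
| $\mathbf g_i$, $\bar\rho_m$ | Standardized noise and its average absolute correlation | 2.1 |
| $u_s$ | Rejection radius at level $s$ | 2.1 |
| $\mathcal P$ | Connection matrix | 3.1 |
| $\mathbf e_i$, $\Delta_m$ | Standardized estimation errors | 3.2 |
| $G_m(s)$ | Expected fraction of oracle rejections | 3.3 |

## Appendix B: Proofs of Proposition 1, Proposition 2, and Theorem 1

We begin with two lemmas on vectors satisfying (1). The first is a case of the Gaussian concentration inequality, with the proof of Maurey and Pisier ([14]).

**Lemma 1.** *Let $f_1,\dots,f_m:\mathbb R^k\to\mathbb R$ be $L$-Lipschitz, and let $F=m^{-1}\sum_if_i(\mathbf g_i)$. For $x>0$,*
$$\mathrm P(F-\mathrm EF\ge x)\le\exp\{-x^2/(5L^2\bar\rho_m)\}.$$

**Proof of Lemma 1.** Mollifying $f_i$ preserves its Lipschitz bound and changes it uniformly by as little as we wish. We may therefore assume that each $f_i$ is smooth.

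Let $(\mathbf g_i^*)$ be an independent copy of $(\mathbf g_i)$, let $F^*$ be the corresponding copy of $F$, and put
$$\mathbf g_i(\theta)=\mathbf g_i\sin\theta+\mathbf g_i^*\cos\theta,\qquad \dot{\mathbf g}_i(\theta)=\mathbf g_i\cos\theta-\mathbf g_i^*\sin\theta .$$
Then
$$F-F^*=\int_0^{\pi/2}D_\theta\,d\theta,\qquad D_\theta=\frac1m\sum_i\nabla f_i(\mathbf g_i(\theta))^\top\dot{\mathbf g}_i(\theta).$$
For each $\theta$, the arrays $(\mathbf g_i(\theta))$ and $(\dot{\mathbf g}_i(\theta))$ are jointly normal and uncorrelated, and each satisfies (1). Given the first array, $D_\theta$ is therefore centered normal with variance
$$m^{-2}\sum_{i,j}\rho_{ij}\,\nabla f_i(\mathbf g_i(\theta))^\top\nabla f_j(\mathbf g_j(\theta))\le L^2\bar\rho_m .$$
Jensen's inequality, first over $F^*$ and then over $\theta$, gives for $y>0$
$$\mathrm Ee^{y(F-\mathrm EF)}\le\mathrm Ee^{y(F-F^*)}\le\frac2\pi\int_0^{\pi/2}\mathrm Ee^{\pi yD_\theta/2}\,d\theta\le e^{\pi^2y^2L^2\bar\rho_m/8}.$$
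Apply Markov's inequality with $y=4x/(\pi^2L^2\bar\rho_m)$, and use $\pi^2/2<5$. ∎

The second lemma allows every decision near the rejection boundary to be made arbitrarily.

**Lemma 2.** *Fix $\mathbf a_i\in\mathbb R^k$, $r_i\in[0,U]$, $h\in(0,1]$ and $S\subset\{1,\dots,m\}$. Put $d_i=\|\mathbf a_i+\mathbf g_i\|-r_i$ and $q_i=\mathrm P(d_i\ge0)$. Outside an event of probability at most $2\exp\{-h^4/(5\bar\rho_m)\}$, the inequality*
$$\Big|\sum_{i\in S}(J_i-q_i)\Big|\le Khm$$
*holds for all $J_1,\dots,J_m\in\{0,1\}$ such that*
$$J_i=\mathrm I(d_i\ge0)\quad\text{whenever }|d_i|>h. \tag{9}$$
*The constant $K$ depends only on $k$ and $U$.*

**Proof of Lemma 2.** The density of $\mathbf a_i+\mathbf g_i$ is at most one. Thus $\mathrm P(|d_i|\le2h)$ is at most the volume of a spherical shell of width at most $4h$ and outer radius at most $U+2$. Hence, for some $K=K(k,U)$,
$$\mathrm P(|d_i|\le2h)\le(K-1)h. \tag{10}$$

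Let $\psi(x)=\min\{1,\max(0,x/h)\}$. Every choice satisfying (9) obeys
$$\psi(d_i-h)\le J_i\le\psi(d_i+2h).$$
Both bounds lie in $[0,1]$ and equal $\mathrm I(d_i\ge0)$ when $|d_i|>2h$. By (10), their means are within $(K-1)h$ of $q_i$.

Both bounds are also $(1/h)$-Lipschitz functions of $\mathbf g_i$. Apply Lemma 1 with $x=h$ to the upper bounds and to the negatives of the lower bounds, taking $f_i=0$ for $i\notin S$. Outside an event of the stated probability,
$$\sum_{i\in S}q_i-Khm\le\sum_{i\in S}\psi(d_i-h)\le\sum_{i\in S}J_i\le\sum_{i\in S}\psi(d_i+2h)\le\sum_{i\in S}q_i+Khm .$$
The exceptional event does not involve the $J_i$. ∎

**Proof of Proposition 1.** Given $\tilde{\mathbf Z}$, apply Lemma 2 with
$$\mathbf a_i=(\tilde{\boldsymbol\mu}_i+\tilde{\mathbf Z}\tilde{\boldsymbol\gamma}_i)/\tau_i,\qquad r_i=u_t/\tau_i,\qquad U=u_t/\tau_0,\qquad J_i=\mathrm I(d_i\ge0),$$
once with $S=\mathcal I_0$ and once with $S=\{1,\dots,m\}$. The probability bound does not involve $\tilde{\mathbf Z}$, so it holds unconditionally. By (3) and the Borel–Cantelli lemma, applied for $h=1,1/2,1/3,\dots$, we obtain the first two limits.

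Choose a unit vector $\mathbf v_i$ with $\mathbf v_i^\top\mathbf a_i\ge0$. Then $\|\mathbf a_i+\mathbf g_i\|\ge\mathbf v_i^\top\mathbf g_i$, so $q_i\ge1-\Phi(U)$. Thus $\bar R/m$ is bounded away from zero, and the third limit follows from the first two. ∎

**Proof of Proposition 2.** By (5), $\mathbf W_i=\mathbf a_i+\mathbf g_i$, where
$$\mathbf a_i=\mathcal P^\top\mathbf X\boldsymbol\beta_i/\sigma_i,\qquad\mathbf g_i=\mathcal P^\top\boldsymbol\eta_i/\sigma_i .$$
These $\mathbf g_i$ satisfy (1), because $\mathcal P^\top\mathcal P=\mathbf I_k$. Take $r_i=U=u_s$ in Lemma 2. Then $P_i\le s$ exactly when $d_i\ge0$, and $q_i=s$ for $i\in\mathcal I_0$.

Since $\widehat{\mathbf W}_i=(\sigma_i/\widehat\sigma_i)(\mathbf W_i-\mathbf e_i)$, we have $\widehat P_i\le s$ exactly when
$$\|\mathbf W_i-\mathbf e_i\|-u_s\widehat\sigma_i/\sigma_i\ge0 .$$
The left side differs from $d_i$ by at most $(1+u_s)\Delta_m$. So the oracle decisions always satisfy (9), and the estimated decisions satisfy it whenever $(1+u_s)\Delta_m\le h$. Apply Lemma 2 with $S=\mathcal I_0$ and with $S=\{1,\dots,m\}$. ∎

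**Proof of Theorem 1.** Let $o(1)$ denote a term that tends to zero in probability in case (a), and almost surely in case (b). We claim that, for each $s\in[0,1]$,
$$V(s)/m=\pi_0s+o(1),\qquad R(s)/m=G_m(s)+o(1),\qquad\widehat R(s)/m=G_m(s)+o(1). \tag{11}$$
For $s=0$ all the counts vanish. For $s>0$ and $h=1,1/2,1/3,\dots$, the exceptional probabilities in Proposition 2 are summable by (3). Almost surely, each exceptional event therefore occurs for only finitely many $m$. The condition $(1+u_s)\Delta_m\le h$ holds with probability tending to one in case (a), and almost surely for all large $m$ in case (b). This proves (11).

Since $G_m(\lambda)\to\pi_0\lambda+(1-\pi_0)F_1(\lambda)$, the last relation in (11) gives $\widehat\pi_0(\lambda)=c\pi_0+o(1)$. Hence, for $t>0$, both $\widehat{\mathrm{FDP}}_\lambda(t)$ and $c\,\mathrm{FDP}(t)$ have the form
$$\frac{c\pi_0t+o(1)}{G_m(t)+o(1)} .$$
As $G_m(t)\ge m_0t/m\to\pi_0t>0$, their difference is $o(1)$. For $t=0$ both are zero. ∎

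## Appendix C: Growing degrees of freedom

This appendix proves Remark 2 and is not used elsewhere. In the two lemmas, $k$ matters only in (10). We show that (10) holds with $K=6$ for all $k$ and $U$.

By the Poisson mixture representation of the noncentral chi-squared law, $\|\mathbf a_i+\mathbf g_i\|$ is a mixture of central chi variables. Each has a density $f(x)\propto x^{\nu-1}e^{-x^2/2}$ with $\nu\ge1$ and mode $x_0=\sqrt{\nu-1}$. We have $(\log f)'(x_0)=0$, and $(\log f)''\ge-2$ on $(x_0,\infty)$. Therefore
$$1\ge f(x_0)\int_0^\infty e^{-y^2}\,dy,$$
so $f\le2/\sqrt\pi$ and $\mathrm P(|d_i|\le2h)\le8h/\sqrt\pi<5h$.

Proposition 2 thus holds with $K=6$. Markov's inequality gives $u_s\le\sqrt{k/s}$, so $\sqrt k\,\Delta_m\to0$ implies $(1+u_s)\Delta_m\to0$. The proof of Theorem 1 now applies unchanged. ∎
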